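\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\title{Two Signed Passes Give the Gaussian Frobenius Error Law in Randomized SVD: Asymptotic Universality at Widths up to $n/\operatorname{polylog}n$}
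\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In experiments, a sketch made of two signed cosine or Hadamard transforms
followed by uniform sampling is as accurate in the randomized SVD as a
Gaussian sketch, even on inputs that defeat a single transform. We prove an
asymptotic form of this observation. Let the input have $n$ columns and rank
larger than the sketch width $\ell$, where $1\le\ell\le n/\log^{300}n$. As
$n\to\infty$, the laws of the log Frobenius error under the two-pass sketch
and under a Gaussian sketch \emph{of the same width} approach each other,
uniformly over singular values, singular vectors, and $\ell$. No oversampling
is assumed. The statement is false for one pass. The mean relative errors at
target rank $k$ also agree, up to $o(1+k/p)$, provided that
$\ell\le n^{1-\eta}$, the ratio of total energy to tail energy is at most
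$n^\kappa$, and the oversampling $p=\ell-k$ exceeds a constant depending on
$\eta$ and $\kappa$. Both results follow from a deterministic sufficient
condition on the right singular basis, under which plain coordinate sampling
has the Gaussian error law for all spectra at once. The proof follows a ratio
of elementary symmetric polynomials of the residual, which changes by an
explicit factor with each sample. We obtain no convergence rate.

\medskip\noindent
\textbf{Keywords:} randomized SVD, rerandomized trigonometric transform,
universality, volume sampling, Nystr\"om approximation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Structured sketches are used in the randomized SVD as if they were Gaussian,
typically with only a few more columns than the target rank
\cite{hmt,mt}. Experiments support this practice. Epperly and Webber found
that a rerandomized cosine transform follows the Gaussian error curve on both
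coherent and incoherent inputs, and they called for a theory of this
universality \cite[Sections~1 and~3.2]{ew}. Yang isolated the role of the
second pass \cite[Figure~1]{yang}. On a step spectrum in the coordinate basis,
with target rank $10$ and width $20$, he measured mean relative errors of
$24.21$ for one signed cosine pass, $2.09$ for two passes, and $2.11$ for a
Gaussian sketch.

Yang then explained the agreement on \emph{typical} inputs. At fixed rank and
oversampling, a sketch space $\cS$ matches the Gaussian mean error for most
Haar right singular bases, uniformly over spectra, exactly when
$\|\E P_\cS\|\to0$ \cite[Theorem~1.1]{yang}. But zero, one, and two passes all
have the same mean projector $(\ell/n)I$, so this criterion cannot separate
the numbers above. Does the second pass give Gaussian accuracy on
\emph{every} input? We show that it does as $n\to\infty$, in distribution, at
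all widths up to $n/\log^{300}n$.

\subsection{Error matching on a prescribed input}

Write the input as $A=\Sigma V^T$, with $V\in O(n)$ and singular values
$\sigma_1\ge\dots\ge\sigma_n$. The left singular vectors play no role. For an
$\ell$-dimensional sketch space $\cS\subset\R^n$, put
\[
 \cE(A,\cS)\coloneqq\|(I-P_{A\cS})A\|_F^2,\qquad
 \cR_k(A,\cS)\coloneqq\frac{\cE(A,\cS)}{\tau_k^2},\qquad
 \tau_k^2\coloneqq\sum_{i>k}\sigma_i^2 .
\]
Throughout, $\rank A>\ell$, so the error is positive, and $p\coloneqq\ell-k$.
Let $\cS_G$ be the range of an $n\times\ell$ standard Gaussian matrix. Its mean
$g_\Sigma\coloneqq\E\cR_k(A,\cS_G)$ is at most $1+k/(p-1)$ when $p\ge2$
\cite[Theorem~10.5]{hmt}.

A sketch with finite support has infinite worst-case mean
\cite[Appendix~A]{yang}. A comparison that covers all inputs should therefore
concern laws. We use
\begin{equation}\label{eq:D}
 \cD(A,\cS)\coloneqq\dBL\bigl(\log\cE(A,\cS),\,\log\cE(A,\cS_G)\bigr),
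\end{equation}
where $\dBL(X,Y)$ is the supremum of $|\E f(X)-\E f(Y)|$ over $1$-Lipschitz
functions with $|f|\le1$. Thus $\cD\to0$ means that the two errors can be
coupled so that their \emph{ratio} tends to one in probability. This is a
demanding comparison. For a step spectrum with bounded oversampling, the
Gaussian error does not concentrate, and one extra column changes its law.

\subsection{A geometric criterion for a deterministic basis}

Let $L\coloneqq\log n$. We work in the range
\begin{equation}\label{eq:range}
 1\le\ell\le nL^{-300},\qquad
 \delta_*\coloneqq L^2(\ell/n)^{1/11}\le\delta\le L^{-25},\qquad
 m\coloneqq\lceil\ell L^{10}\rceil .
\end{equation}
Let $V_j$ consist of the first $j$ columns of $V$, and let $\|\cdot\|_{\max}$
be the largest absolute entry of a matrix. Call $V$
\emph{$(\ell,\delta)$-regular} if
\begin{align}
 \|nV_jV_j^T-jI\|_{\max}&\le L^3\sqrt j
 &&(1\le j\le n),\label{eq:R1}\\
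 \Bigl|\frac1n\sum_{a=1}^n\cos(\sqrt n\,u_a)-e^{-\|u\|^2/2}\Bigr|
 &\le\delta\|u\|^2
 &&(u\in\range V_m).\label{eq:R2}
\end{align}
The first condition says that the coordinate vectors, projected onto a leading
singular subspace of large dimension, have nearly equal lengths and are nearly
orthogonal in pairs. The second says that the entries of each vector in
$\range V_m$ have a nearly Gaussian histogram, up to signs. Neither condition
involves the spectrum.

Let $\cS_0$ be the span of $\ell$ coordinate vectors drawn uniformly without
replacement. Write $e_d(K)$ for the $d$th elementary symmetric polynomial of
the eigenvalues of $K$, and set
\begin{equation}\label{eq:star}
 r_d(K)\coloneqq\frac{e_{d+1}(K)}{e_d(K)},\qquad
 \cE_d^*(K)\coloneqq(d+1)\,r_d(K).
\end{equation}
The number $\cE_d^*(A^TA)$ is the mean error of volume sampling with $d$
columns \cite{drvw}.

\begin{theorem}\label{thm:criterion}
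In the following statements, the suprema range over all $\ell,\delta$
satisfying \eqref{eq:range} and all $A=\Sigma V^T$ with $\rank A>\ell$ and $V$
$(\ell,\delta)$-regular.

\smallskip\noindent
\textup{(i) Agreement in law.} As $n\to\infty$, $\sup\cD(A,\cS_0)\to0$.

\smallskip\noindent
\textup{(ii) The scale of the error.}
\[
 \lim_{u\to\infty}\limsup_{n\to\infty}\ \sup\
 \Pr\Bigl\{\frac{\cE(A,\cS_0)}{\cE_\ell^*(A^TA)}\notin[1/u,u]\Bigr\}=0 .
\]

\noindent
\textup{(iii) Agreement in mean.} For all $\eta,\kappa>0$ there is
$p_0=p_0(\eta,\kappa)$ with the following property. If the supremum is further
restricted to $\delta\le n^{-\eta}$, $k\ge1$, $p\ge p_0$, and
$\|A\|_F^2\le n^\kappa\tau_k^2$, then
\[
 \sup\frac{|\E\cR_k(A,\cS_0)-g_\Sigma|}{1+k/p}\longrightarrow0 .
\]
\end{theorem}

Two signed passes make any basis regular. Fix $\gamma\ge1$, and call
$F\in O(n)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
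 \|F\|_{\max}\le\gamma/\sqrt n,\qquad
 \|F\circ F-n^{-1}\one\one^T\|\le\gamma/\sqrt n ,
\end{equation}
where $\circ$ is the entrywise product and $\|\cdot\|$ is the operator norm.
Normalized Hadamard matrices and the orthonormal DCT-II are admissible with
$\gamma=\sqrt2$ (Section~\ref{sec:examples}). Let $D_1,D_2$ be diagonal matrices
of independent uniform signs, independent of $\cS_0$. The two-pass sketch is
\[
 O\coloneqq FD_1FD_2,\qquad \cS_2\coloneqq O^T\cS_0 .
\]

\begin{theorem}\label{thm:two}
Let $F$ be admissible and $1\le\ell\le n/\log^{300}n$. For every $\kappa>0$,
every $n\ge n_0(\kappa,\gamma)$, and every fixed $V\in O(n)$, the basis $OV$ is
$(\ell,\delta_*)$-regular with probability at least $1-n^{-\kappa}$.
Consequently,
\begin{equation}\label{eq:main}
 \sup_{1\le\ell\le n/\log^{300}n}\ \ \sup_{A:\,\rank A>\ell}\cD(A,\cS_2)
 \longrightarrow0\qquad(n\to\infty).
\end{equation}
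Parts \textup{(ii)} and \textup{(iii)} of Theorem~\ref{thm:criterion} also hold
for $\cS_2$, with no assumption on $V$ and with $\ell\le n^{1-\eta}$ in place of
$\delta\le n^{-\eta}$.
\end{theorem}

\paragraph{Discussion.}
The number of passes is optimal, since one pass fails at every fixed width. In
part (iii), $p_0$ must grow at least linearly with $\kappa$ for the Hadamard
transform. Section~\ref{sec:discussion} proves both facts. The theorems are
asymptotic and the exponent $300$ is far from optimized, so they give no
numerical guarantee at the dimensions of the experiments above.

\subsection{Implications from Theorem~\ref{thm:two}}

\noindent\textbf{Two extra samples at growing rank.}
For every $p\ge2$ with $k+p\le n/\log^{300}n$, every input of rank larger than
$k+p$, and every $u\ge1$,
\begin{equation}\label{eq:markov}
 \Pr\Bigl\{\cR_k(A,\cS_2)>u\Bigl(1+\frac{k}{p-1}\Bigr)\Bigr\}\le\frac1u+o(1),
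\end{equation}
where $o(1)$ depends only on $n$ and $\gamma$ (Corollary~\ref{cor:trim}). The
sketch is applied to a vector in $O(n\log n)$ operations for the cosine and
Walsh--Hadamard transforms.

\medskip\noindent\textbf{Gaussian error from a non-Gaussian matrix.}
The sketch uses $O(n)$ random bits. When $k\gg\sqrt n$, this is far fewer than
the number of entries in the $k\times\ell$ matrix of sampled leading singular
vectors. Our proof does not approximate that matrix by a Gaussian one.

\medskip\noindent\textbf{Nystr\"om approximation.}
By \eqref{eq:schur} below, both theorems also describe the trace error of the
Nystr\"om approximation of $K=A^TA$. In particular,
Theorem~\ref{thm:criterion} is a condition on the eigenvectors of $K$ under
which uniformly chosen columns perform like Gaussian test vectors.

\subsection{Relation to previous results}

Classical bounds for one pass require a width of at least order $k\log k$
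\cite{hmt,tropp11,bg}. For two Hadamard passes, Yang proved that width
$O(k/\varepsilon^2)$ gives a subspace embedding \cite{yangOSE}. Cama\~no,
Epperly, Meyer, and Tropp obtain error bounds at width $O(k)$ for other fast
sketches \cite{cemt}. These results are non-asymptotic. They require a width
that is a multiple of $k$, and they do not identify the law of the error.

Sharper comparisons are known for the mean. Derezi\'nski, Liang, Liao, and
Mahoney treat sub-Gaussian sketches when the stable rank is large compared with
the width \cite{dllm}, and Derezi\'nski extends this to sparse sketches that
use leverage scores \cite{der}. Akhtiamov, Ghane, and Hassibi give an
asymptotic error formula for Gaussian sketches \cite{agh}. The closest work is
\cite{yang}, where the basis is Haar or has bounded density with respect to
Haar measure, and where the exceptional bases may depend on the spectrum. We
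take from \cite{yang,ew} the identity that recovers the Gaussian law by
averaging over the basis. To our knowledge, \eqref{eq:main} is the first
published statement of this kind for the two-pass sketch.

Two Hadamard passes are known to make a single coordinate of a fixed vector
nearly Gaussian \cite{zm,bkmpv}. Cherapanamjeri and Nelson prove uniform
histogram estimates for stacked Hadamard transforms with Gaussian diagonals
\cite{cn}. Condition \eqref{eq:R2} is of this type, and it belongs to the
theory of Gaussian projections \cite{df}. We verify it with a multiscale
rounding argument of the kind used by Bourgain \cite{bourgain} and by Haviv and
Regev \cite{hr}.

Several other ideas have clear antecedents. Reducing a hard-edge problem to a
few projected columns is the strategy of Tao and Vu \cite{tv}. Moving a
resolvent shift along with rank-one updates goes back to the barrier method
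\cite{bss} and resembles the characteristic flow of \cite{vsw}. Elementary
symmetric polynomials govern volume sampling \cite{drvw,gs} and have recently
been used to analyze randomly pivoted Cholesky \cite{epperly,dg}. The limiting
products in Section~\ref{sec:local} are Edrei's \cite{edrei}.

Section~\ref{sec:prelims} derives the one-step identity and the estimates for
quadratic forms. Section~\ref{sec:proof} proves Theorem~\ref{thm:criterion},
and Section~\ref{sec:applications} proves Theorem~\ref{thm:two}.
Section~\ref{sec:discussion} examines the hypotheses.

\section{Geometry and preliminaries}\label{sec:prelims}

We assume that $n$ is large. An event has \emph{high probability} if, for each
fixed $\kappa$, it fails with probability at most $n^{-\kappa}$ for large $n$.
The constants $c,C$ may depend on $\kappa$ and $\gamma$. The letter $g$ denotes
a standard Gaussian vector, and $G_t$ denotes a matrix of $t$ independent such
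columns.

\subsection{The effect of one sample}

For $K\succeq0$, let $K/X\coloneqq K-KX(X^TKX)^\dagger X^TK$. With $K=A^TA$,
\begin{equation}\label{eq:schur}
 \cE(A,\range X)=\tr(K/X),\qquad
 y^T(K/X)y=\min_c\,(y-Xc)^TK(y-Xc).
\end{equation}
Hence $(K/X)/x=K/[X,x]$. Also $\tr((K+\varepsilon I)/X)$ decreases to
$\tr(K/X)$ as $\varepsilon\downarrow0$, so it is enough to prove the theorems
for $K\succ0$. If $X^TKX$ is invertible and $z\ge0$, the matrix determinant
lemma gives
\begin{equation}\label{eq:det}
 \det\bigl(I+z(K/X)\bigr)
 =\det(I+zK)\,\frac{\det\bigl(X^TK(I+zK)^{-1}X\bigr)}{\det(X^TKX)} .
\end{equation}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. Choose $d$
eigenvectors with probability proportional to the product of their eigenvalues,
and let $\Pi_d=\Pi_d(K)$ be the mean projector onto their span. It is a
function of $K$ with trace $d$. Its $i$th eigenvalue is
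$\lambda_ie_{d-1}^{(i)}/e_d$, where the superscript means that $\lambda_i$ is
omitted.

\begin{lemma}\label{lem:step}
Let $1\le d<\rank K$.
\begin{enumerate}
\item[\textup{(a)}]
$0\preceq\Pi_d\preceq K(K+r_dI)^{-1}\preceq\Pi_{d+1}\preceq I$.
\item[\textup{(b)}] If $x^TKx>0$, then
\begin{equation}\label{eq:step}
 \cE^*_{d-1}(K/x)=\cE_d^*(K)\,\frac{d}{d+1}\,(1+\zeta),\qquad
 \zeta\coloneqq\frac{x^T(\Pi_{d+1}-\Pi_d)x}{x^T\Pi_dx}\ge0 .
\end{equation}
\item[\textup{(c)}] $\cE_d^*$ is nondecreasing in each eigenvalue, and for
$0\le k\le d$,
\[
 \tr K-d\|K\|\le\cE_d^*(K)\le\frac{d+1}{d+1-k}\sum_{i>k}\lambda_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e_d=e_d^{(i)}+\lambda_ie_{d-1}^{(i)}$, the $i$th eigenvalue of $\Pi_d$
is $\lambda_i/(\lambda_i+r_{d-1}^{(i)})$, and $r_d$ lies between $r_d^{(i)}$ and
$r_{d-1}^{(i)}$. Newton's inequalities give $r_d^{(i)}\le r_{d-1}^{(i)}$, which
proves (a). Comparing coefficients of $z^{d-1}$ in \eqref{eq:det} gives
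$(x^TKx)\,e_{d-1}(K/x)=e_d(K)\,x^T\Pi_dx$. Dividing this identity at $d+1$ by
the identity at $d$ proves (b).

The derivative of $\log r_d$ in $\log\lambda_i$ is an eigenvalue of
$\Pi_{d+1}-\Pi_d$, so it is nonnegative. Next, $\cE_d^*$ is a weighted average
of the sums $\sum_{i\notin S}\lambda_i$ over $|S|=d$, which gives the lower
bound. Finally, every set of $d+1$ indices contains at least $d+1-k$ indices
above $k$. Hence $(d+1-k)e_{d+1}\le e_d\sum_{i>k}\lambda_i$, which is the bound
of \cite{gs}.
\end{proof}

Since $\cE_0^*=\tr$, iterating \eqref{eq:step} writes the error of any sketch
as $\cE_\ell^*(K)$ times $\ell$ factors. The matrices in the numerator and
denominator of $\zeta$ have traces $1$ and $d$. We therefore expect
$\zeta\approx1/d$, so that only the last few factors fluctuate.

\subsection{What regularity says about quadratic forms}

For $0<\delta\le1$, call a random vector $x$ \emph{$\delta$-Gaussian} if
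$\E xx^T=I$ and
\begin{equation}\label{eq:laplace}
 \bigl|\E e^{-x^TMx}-\E e^{-g^TMg}\bigr|\le\delta\tr M
 \qquad\text{for all }M\succeq0 .
\end{equation}

\begin{lemma}\label{lem:forms}
Let $x$ be $\delta$-Gaussian. Let $Q_i=x^TM_ix$, where $M_i\succeq0$,
$\tr M_i=1$, and $\|M_2\|\le1/d$ for some $d\ge1$. Put
$\Delta_2\coloneqq\min\{|Q_2-1|,1\}$. Then
\begin{enumerate}
\item[\textup{(a)}] $\E\,Q_1\min\{tQ_1,1\}\le C(\delta+t)$ for $t>0$;
\item[\textup{(b)}] $\E\Delta_2^r\le C_r(\delta+d^{-r/2})$ for even $r$;
\item[\textup{(c)}] $\E\,Q_1\Delta_2\le C\sqrt{\delta+1/d}$;
\item[\textup{(d)}] $\Pr\{Q_1>yQ_2\}\le C_r(\delta\sqrt y+y^{-r/4})$ for
$y\ge1$ and integers $1\le r\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\ge0$, the function $e^{-y}-1+y$ is comparable to $y\min\{y,1\}$. Its
mean at $y=tQ_1$ is at most $\delta t+Ct^2$, which gives (a). The variable
$\Delta_2^r$ is comparable to $(e^{-Q_2}-e^{-1})^r$. Expand this power, apply
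\eqref{eq:laplace} to each term, and use
$\E(g^TM_2g-1)^r\le C_r\|M_2\|_F^r\le C_rd^{-r/2}$. This gives (b).

Taking $t=\delta$ in (a) gives $\E\min\{Q_1,1/\delta\}^2\le C$ and
$\E Q_1\one_{\{Q_1>1/\delta\}}\le C\delta$. Cauchy--Schwarz and (b) now give
(c). For (d), we use
\begin{align*}
 \Pr\{Q_1>\sqrt y\}&\le C_r\E(1-e^{-Q_1/\sqrt y})^r\le C_r(\delta+y^{-r/2}),\\
 \Pr\{Q_2<1/\sqrt y\}&\le e\,\E e^{-\sqrt yQ_2}
 \le e\delta\sqrt y+e\det(I+2\sqrt yM_2)^{-1/2}.
\end{align*}
By concavity of the logarithm, the determinant is at least $(1+2\sqrt y/r)^r$.
\end{proof}

The next lemma holds whichever coordinates have already been sampled.

\begin{lemma}\label{lem:unused}
Assume \eqref{eq:range} and \eqref{eq:R2}. Let $U\subset[n]$ have
$|U|\ge n-\ell$, and let $\cW\subset\R^U$ be the restriction of $\range V_m$ to
$U$. Let $x=\sqrt{|U|}\,\mathbf e_b$, where $b$ is uniform in $U$. Obtain
$\hat x$ from $x$ by applying an independent Haar orthogonal map to its
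component in $\cW^\perp$. Then $\hat x$ is $C\delta$-Gaussian in $\R^U$.
\end{lemma}

\begin{proof}
The function $\psi(y)\coloneqq\cos y-1+y^2/2$ is comparable to
$y^2\min\{y^2,1\}$. For a unit vector $v\in\range V_m$, let $y=\sqrt n\,v_a$
with $a$ uniform in $[n]$. Applying \eqref{eq:R2} to $\sqrt\delta\,v$ gives
$\E\psi(\sqrt\delta y)\le2\delta^2$, so $\E y^2\one_{\{y^2>1/\delta\}}\le C\delta$.
Consequently,
\[
 \|v_{U^c}\|^2\le C\delta+\ell/(n\delta)\le C\delta .
\]
Now let $u=v_U$ for an arbitrary $v\in\range V_m$. We have
\[
 \E\bigl(1-\cos\langle u,x\rangle\bigr)
 =\frac1{|U|}\sum_{a\in U}\bigl(1-\cos(\sqrt{|U|}\,v_a)\bigr).
\]
Adding the terms $a\notin U$ changes this by at most $\|v_{U^c}\|^2/2$. Apply
\eqref{eq:R2} to $\sqrt{|U|/n}\,v$, and use $|U|/n=1+O(\delta)$ and
$\|v\|^2=(1+O(\delta))\|u\|^2$. This gives
\begin{equation}\label{eq:cos}
 \bigl|\E\cos\langle u,x\rangle-e^{-\|u\|^2/2}\bigr|\le C\delta\|u\|^2
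 \qquad(u\in\cW).
\end{equation}

It follows that $x'\coloneqq x_\cW+g_\perp$ satisfies \eqref{eq:cos} for all
$u\in\R^U$, where $\perp$ denotes the component in $\cW^\perp$. Realize $\hat x$
as $x_\cW+\|x_\perp\|g_\perp/\|g_\perp\|$. Both $x'$ and $\hat x$ have second
moment $I$. Both $\|x_\perp\|$ and $\|g_\perp\|$ are within $C\sqrt m$ of
$\sqrt{|U|}$ in $L^2$, so
$\E\langle u,\hat x-x'\rangle^2\le C(m/n)\|u\|^2\le C\delta^2\|u\|^2$. Since
$|\cos a-\cos b|\le|a-b||a+b|/2$, the vector $\hat x$ also satisfies
\eqref{eq:cos} for all $u$. Averaging over $u\sim N(0,2M)$ gives
\eqref{eq:laplace}.
\end{proof}

\subsection{Standard estimates}\label{sec:tools}

Let $\epsilon$ be a vector of independent uniform signs. We use the following
results.

\begin{enumerate}
\item[(T1)] \emph{Hanson--Wright} \cite{rv}.
$\Pr\{|\epsilon^TM\epsilon-\tr M|>t\|M\|_F\}\le Ce^{-ct}$.
\item[(T2)] \emph{Convex concentration} \cite{ledoux}. If $f$ is convex and
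$1$-Lipschitz on the cube $[-1,1]^n$, then
$\Pr\{|f(\epsilon)-\E f(\epsilon)|>t\}\le Ce^{-ct^2}$.
\item[(T3)] \emph{Dual Sudakov inequality} \cite[Section~3.3]{lt}. If the $n$
rows of $W$ have norm at most $\mu$, then $\{Wu:\|u\|\le R\}$ has a $t$-net in
the maximum norm with at most $\exp(CR^2\mu^2L/t^2)$ points.
\item[(T4)] \emph{Freedman's inequality} \cite{freedman}. A martingale started
at zero, with increments bounded by $b$ and total conditional variance at most
$v$, leaves $[-t,t]$ with probability at most $2\exp(-t^2/(2v+2bt))$.
\item[(T5)] \emph{Local limit theorem} \cite{dm}. If $N$ is a sum of independent
Bernoulli variables with variance $v\to\infty$, then
$\sqrt{2\pi v}\Pr\{N=j\}\to1$ when $j-\E N$ is bounded.
\item[(T6)] \emph{Random principal submatrices} \cite[Theorem~1.1]{tropp08}.
Let $M$ be symmetric, and let $J$ contain each index independently with
probability $\ell/n$. For $q\ge2L$,
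\[
 (\E\|M_{JJ}\|^q)^{1/q}\le
 C\bigl[(q+\sqrt{q\ell})\|M\|_{\max}+(\ell/n)\|M\|\bigr].
\]
\end{enumerate}
In (T6) we have bounded the column norms in the cited theorem by
$\sqrt n\|M\|_{\max}$. Take $q=CL$ and use Markov's inequality. Since
$\Pr\{|J|\ge\ell\}\ge1/2$ and $\|M_{JJ}\|$ increases with $J$, the same bound
holds for $\|M_{JJ}\|$ with high probability when $J$ is a uniform set of size
$\ell$.

\section{Proof of the criterion}\label{sec:proof}

We first replace the far tail of the spectrum by a multiple of the identity.
We then reveal the coordinates one at a time. The early samples change
$\cE^*$ by a negligible factor, and the last few act like Gaussian vectors.
Finally, we show that the information preserved by the early samples determines
the Gaussian error law. Throughout, $K=A^TA\succ0$ and $V$ is
$(\ell,\delta)$-regular.

\subsection{Flattening the tail}

Suppose $T=V\diag(t_i)V^T$ with $t_1\ge\dots\ge t_n\ge0$. Write $T$ as a
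nonnegative combination of the projectors $V_jV_j^T$. Then \eqref{eq:R1} and
Cauchy--Schwarz give
\begin{equation}\label{eq:entries}
 \|nT-(\tr T)I\|_{\max}\le L^3\sqrt{t_1\tr T}.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $T=V\diag(\min\{\lambda_i,\lambda_m\})V^T$, $\sigma=\tr T/n$, and
$K^\flat=K-T+\sigma I$. With high probability, the errors of $\cS_0$ on $K$ and
on $K^\flat$ have ratio $1+O(1/L)$. Moreover,
$\sum_{i>k}\lambda_i(K^\flat)\le2\tau_k^2$ for $k\le\ell$.
\end{lemma}

\begin{proof}
Let $M=T/\sigma-I$. Since $\tr T\ge m\lambda_m$, we have $\|M\|\le n/m$, and
\eqref{eq:entries} gives $\|M\|_{\max}\le L^{-2}\ell^{-1/2}$. By (T6), the
sampled set $J$ has $\|M_{JJ}\|\le C/L$ with high probability. Adding any one
index increases this norm by at most $3\sqrt\ell\,\|M\|_{\max}$.

Now $K-K^\flat=\sigma M$ and $K^\flat\succeq\sigma I$. Hence, for every $a$,
the quadratic forms of $K$ and $K^\flat$ have ratio $1+O(1/L)$ on vectors
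supported in $J\cup\{a\}$. By \eqref{eq:schur}, so do the diagonal entries of
the two residuals. For the last claim, the sum is at most
$\tau_k^2+k\lambda_m$, and $\tau_k^2\ge(m-k)\lambda_m$.
\end{proof}

In Sections~\ref{sec:flow}--\ref{sec:last} we replace the input $K$ by
$K^\flat$. Let $U_t$ be the set of unused coordinates after $t$ samples, and let
$K_t$ be the residual, viewed as a matrix on $\R^{U_t}$. Then
\begin{equation}\label{eq:inverse}
 K_t^{-1}=(K^{-1})_{U_tU_t}.
\end{equation}
The next sample is $x=\sqrt{|U_t|}\,\mathbf e_b$, with $b$ uniform in $U_t$. Let
$\cW_t$ be the restriction of $\range V_m$ to $U_t$. The matrix
$\sigma^{-1}I-K^{-1}$ is positive semidefinite with range in $\range V_m$. By
\eqref{eq:inverse}, $K_t-\sigma I$ is therefore positive semidefinite with range
in $\cW_t$.

Consequently, a quadratic form whose matrix is a function of $K_t$, or has range
in $\cW_t$, takes the same value at $x$ and $\hat x$. By
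Lemma~\ref{lem:unused}, \emph{Lemma~\ref{lem:forms} applies to these forms,
conditionally on the past.}

\subsection{No unused coordinate becomes exceptional}\label{sec:flow}

Lemma~\ref{lem:forms} allows a fraction $O(\delta)$ of the coordinates to be
nearly redundant. Drawing even one of them could change the error law, and
$\delta\ell$ may be large. We now show that such coordinates do not appear
before the last few steps. Put $s_*\coloneqq\lceil L^{11}\rceil$ and
$w\coloneqq L^6$.

\begin{lemma}\label{lem:flow}
With high probability, uniformly over $0\le t\le\ell-s_*$, $b\in U_t$, and
$|d-(\ell-t)|\le w$,
\[
 |U_t|\,\bigl(\Pi_d(K_t)\bigr)_{bb}=(1+o(1))\,d .
\]
\end{lemma}

\begin{proof}
Assume $\ell\ge s_*$, and set $\theta=L^{-2}$ and $\varepsilon=L^{-4}$. Fix
$\ell'\in\{\ell-3w,\ell+3w\}$ and write $j=\ell'-t$, so that $j\ge s_*/2$. For
shifts $z_t>0$, define
\[
 H_t=(K_t^{-1}+z_tI)^{-1},\qquad \Phi_t=z_tH_t\preceq I,\qquad
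 Y_t=\tr\Phi_t-j .
\]
Take $z_0=\ell'/n$, and rescale $K$ so that $Y_0=0$. This does not change
$\Pi_d$. Applying \eqref{eq:entries} to $\Phi_0$ gives
$\|H_0-I\|_{\max}\le L^3/\sqrt{\ell'}=o(\theta)$. Update the shift by the rule
\[
 z_{t+1}=(1-\omega)z_t,\qquad \omega=(1+\varepsilon\sgn Y_t)/j .
\]
Stop at the first time that $\|H_t-I\|_{\max}>\theta$ or $|Y_t|>w$. We show that
with high probability this does not occur by time $\ell-s_*$. All expectations
below are conditional on the past, before the stopping time.

\smallskip\emph{Moving the shift.}
Let $\tilde H=(K_t^{-1}+z_{t+1}I)^{-1}$, $\tilde\Phi=z_{t+1}\tilde H$, and
$v=\tr(\tilde\Phi-\tilde\Phi^2)\le2j$. The resolvent identity gives
$H_t=(I-\omega\Phi_t)\tilde H$ and
$\tilde H-H_t=\omega z_t(I-\omega\Phi_t)\tilde H^2$. Since
$0\preceq z_{t+1}\tilde H^2\preceq\tilde H$, we obtain
$\|\tilde H-I\|_{\max}\le2\theta$ and
\begin{equation}\label{eq:shift}
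 (\tilde H-H_t)_{aa'}=\frac{z_{t+1}(\tilde H^2)_{aa'}}{j}
   +O\Bigl(\frac\varepsilon j\Bigr),\qquad
 \tr\Phi_t-\tr\tilde\Phi=\omega v\,(1+O(1/j)).
\end{equation}
The second formula uses $\Phi_t-\tilde\Phi=\omega\Phi_t(I-\tilde\Phi)$. In
particular, $\tr\tilde\Phi=j+O(w)=j(1+o(\varepsilon))$. The form
\[
 Q\coloneqq x^T\tilde\Phi x/\tr\tilde\Phi=|U_t|\tilde H_{bb}/\tr\tilde H
\]
equals $1+O(\theta)$ for every $b$, and its matrix has norm at most $2/j$. By
\eqref{eq:inverse}, $H_{t+1}=\tilde H/\mathbf e_b$.

\smallskip\emph{The entries.}
Fix $a,a'\in U_t$, possibly equal. If $b\notin\{a,a'\}$, then
$(H_{t+1})_{aa'}=\tilde H_{aa'}-\chi$, where
$\chi=\tilde H_{ab}\tilde H_{ba'}/\tilde H_{bb}$. Otherwise set $\chi=0$ and
freeze this entry after the current step. In both cases $|\chi|\le C\theta^2$.

Write $\tilde H=c_0I+M$, where $c_0\ge0$ and $M\succeq0$ has range in $\cW_t$.
The vectors $u=M\mathbf e_a$ and $u'=M\mathbf e_{a'}$ lie in $\cW_t$, and
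$z_{t+1}\|u\|^2\le z_{t+1}(\tilde H^2)_{aa}\le2$, with the same bound for $u'$.
For $b\notin\{a,a'\}$,
\[
 \chi=\frac{z_{t+1}\langle u,x\rangle\langle u',x\rangle}{Q\tr\tilde\Phi}.
\]
Thus $|\chi|\le CQ_1/j$, where the matrix of $Q_1$ is $uu^T+u'u'^T$ normalized
to trace one. (If this matrix is zero, so is $\chi$.) Summing over $b$ gives
$\E[Q\chi]=(\tilde H^2)_{aa'}/\tr\tilde H+O(1/n)$. Since
$\sqrt{\delta+1/j}=o(\varepsilon)$, Lemma~\ref{lem:forms}(c) and (a) give
\begin{gather*}
 \E\chi=\frac{z_{t+1}(\tilde H^2)_{aa'}}{j}
   +O\Bigl(\frac\varepsilon j+\frac1n\Bigr),\\
 \E\chi^2\le\frac Cj\,\E\,Q_1\min\Bigl\{\frac{Q_1}{j},1\Bigr\}
 \le\frac Cj\Bigl(\delta+\frac1j\Bigr).
\end{gather*}
The main term of $\E\chi$ cancels the main term in \eqref{eq:shift}. The total
drift of the entry is therefore $O(\varepsilon L+\ell/n)=o(\theta)$. Its
martingale part has increments $O(\theta^2)$ and total conditional variance
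$O(\delta L+1/s_*)\le\theta^3$. By (T4), this part exceeds $\theta/2$ in
absolute value with probability at most $2e^{-cL^2}$. We take a union bound over
$a,a'$.

\smallskip\emph{The trace.}
Since $\tr\Phi_{t+1}=\tr\tilde\Phi-x^T\tilde\Phi^2x/x^T\tilde\Phi x$,
\[
 Y_{t+1}-Y_t=\xi-\omega v(1+O(1/j)),\qquad
 \xi\coloneqq\frac{x^T(\tilde\Phi-\tilde\Phi^2)x}{x^T\tilde\Phi x}\in[0,1].
\]
Lemma~\ref{lem:forms}(c) gives $\E\xi=(v/j)(1+o(\varepsilon))$. Hence, if
$Y_t\ne0$, the variable $Z=\sgn(Y_t)(Y_{t+1}-Y_t)$ satisfies
\[
 \E Z\le-\varepsilon v/(2j),\qquad \E Z^2\le Cv/j .
\]
All increments of $Y$ are bounded by $3$, so $\E e^{c\varepsilon Z}\le1$. Thus
$e^{c\varepsilon|Y|}$ is a supermartingale during an excursion of $Y$ of constant
sign, if we keep that sign in the exponent at the final step. There are at most
$n$ excursions, and each starts at $|Y|\le3$. Each reaches $w$ with probability
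at most $e^{-c\varepsilon(w-3)}\le Ce^{-cL^2}$.

\smallskip\emph{Conclusion.}
Run the construction for both values of $\ell'$, obtaining $\Phi_t^-$ and
$\Phi_t^+$. With high probability, their traces are $d+O(w)$, with
$\tr\Phi_t^-\le d-1$ and $\tr\Phi_t^+\ge d+1$. Both matrices belong to the
totally ordered family $K_t(K_t+rI)^{-1}$, $r>0$. Comparing traces in
Lemma~\ref{lem:step}(a) gives
\[
 \Phi_t^-\preceq K_t(K_t+r_{d-1}I)^{-1}\preceq\Pi_d(K_t)
 \preceq K_t(K_t+r_dI)^{-1}\preceq\Phi_t^+ .
\]
Finally, $|U_t|(\Phi_t^\pm)_{bb}=(1+O(\theta))\tr\Phi_t^\pm$.
\end{proof}

\subsection{The early samples preserve the volume sampling error}

Consider one application of \eqref{eq:step} at level $d$. Call the step
\emph{typical}, and denote this event by $\cT$, if
\[
 x^T\Pi_dx\ge d/2\qquad\text{and}\qquad x^T\Pi_{d+1}x\le2(d+1).
\]
On $\cT$ we have $\zeta\le7$. Let $Q_1,Q_2,Q_3$ be the forms of
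$\Pi_{d+1}-\Pi_d$, $\Pi_d/d$, and $\Pi_{d+1}/(d+1)$. Then $\zeta=Q_1/(dQ_2)$,
and $|\one_\cT/Q_2-1|\le C(\Delta_2+\Delta_3)$, where
$\Delta_i=\min\{|Q_i-1|,1\}$. Put $\varepsilon_d\coloneqq\sqrt{\delta+1/d}\,/d$.
Parts (b), (c), and (a) of Lemma~\ref{lem:forms} give, respectively,
\begin{equation}\label{eq:typical}
 \Pr(\cT^c)\le C(\delta+d^{-4}),\qquad
 \E\zeta\one_\cT=1/d+O(\varepsilon_d),\qquad
 \E\zeta^2\one_\cT\le C\varepsilon_d .
\end{equation}
By Taylor expansion, the truncated factor
$\Lambda\coloneqq\frac{d}{d+1}(1+\zeta\one_\cT)$ satisfies
\begin{equation}\label{eq:factor}
 |\E\log\Lambda|+\E\log^2\Lambda+|\E\Lambda^4-1|\le C\varepsilon_d .
\end{equation}
These bounds hold conditionally on the past. They also hold for Gaussian samples
and an arbitrary matrix, with $\delta=0$.

\begin{lemma}\label{lem:ratio}
\textup{(a)} If $s=s(n)\to\infty$ and $s\le\ell$, then for each fixed
$i\in\mathbb Z$,
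\[
 \cE^*_{s+i}(K_{\ell-s})\big/\cE^*_{\ell+i}(K)\longrightarrow1
 \quad\text{in probability.}
\]
\textup{(b)} For any $B\succeq0$, integers $1\le d\le s<\rank B$, and
$0<\varepsilon\le1$,
\[
 \Pr\Bigl\{\Bigl|\log\frac{\cE_d^*(B/G_{s-d})}{\cE_s^*(B)}\Bigr|
 >\varepsilon\Bigr\}\le\frac{C}{\varepsilon^2\sqrt d}.
\]
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:step} to $K_t$ at level $d=\ell+i-t$, for
$0\le t<\ell-s$. By Lemma~\ref{lem:flow}, with high probability all steps with
$t\le\ell-s_*$ are typical. By \eqref{eq:typical}, the other steps are all
typical except with probability $O(s_*\delta+s^{-3})=o(1)$. When every step is
typical, the logarithm of the ratio is $\sum\log\Lambda$. By \eqref{eq:factor},
the predictable part of this sum and the variance of its martingale part are at
most
\[
 C\sum_{s+i<d\le\ell+i}\varepsilon_d\le C(\sqrt\delta\,L+s^{-1/2})=o(1).
\]
For (b), use the same argument with $\delta=0$ and Chebyshev's inequality. Here
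\eqref{eq:typical} controls all the steps.
\end{proof}

\subsection{The last samples act like Gaussian vectors}\label{sec:last}

For $B\succ0$ of order larger than $s$ and a matrix $X$ with $s$ columns, put
\[
 Z(X)\coloneqq\frac{\det(X^TBX)}{s!\,e_s(B)},\qquad
 Z^+(X)\coloneqq\frac{\sum_a\det([X,\mathbf e_a]^TB[X,\mathbf e_a])}
                     {(s+1)!\,e_{s+1}(B)} .
\]
The Schur determinant formula gives
\begin{equation}\label{eq:ZZ}
 \tr(B/X)=\cE_s^*(B)\,Z^+(X)/Z(X).
\end{equation}
By Cauchy--Binet in an eigenbasis of $B$, both $Z(G_s)$ and $Z^+(G_s)$ are convex
combinations of Wishart determinants normalized to have mean one. By convexity,
their moments of order $-1/4$ are at most $C_s$. Their logarithms are therefore
tight, uniformly in $B$, for each fixed $s$. Combining this fact with
Lemma~\ref{lem:ratio}(b) at a large fixed $d$, we conclude that
\begin{equation}\label{eq:tight}
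 \log\frac{\tr(B/G_s)}{\cE_s^*(B)}\quad
 \text{is tight, uniformly in $B$ \emph{and} $s$.}
\end{equation}

\begin{lemma}\label{lem:last}
Fix $s$ and suppose $\ell\ge s$. Conditionally on the first $\ell-s$ samples,
\[
 \dBL\bigl(\log\tr K_\ell,\ \log\tr(K_{\ell-s}/G_s)\bigr)\longrightarrow0,
\]
uniformly over the input, the width, and those samples.
\end{lemma}

\begin{proof}
Take $B=K_{\ell-s}$, and let $X=[x_1,\dots,x_s]$ contain the last $s$ samples.
Replace $x_s,x_{s-1},\dots,x_1$ by Gaussian columns, in this order. Each of $Z$
and $Z^+$ is a nonnegative quadratic form in any one column. Given
$x_1,\dots,x_{i-1}$, it depends on the later columns only through their
restrictions to $U_t$, where $t=\ell-s+i-1$. In fact, it is a constant times the
corresponding expression for $K_t$ and these $s-i+1$ columns.

This has two consequences. Since $\E x_ix_i^T=I$ on $\R^{U_t}$, no replacement
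changes the means of $Z$ and $Z^+$, which therefore all equal one. Also, after
averaging over the later Gaussian columns, a function of $(Z,Z^+)$ is unchanged
if we apply to $x_i$ an orthogonal map commuting with $K_t$. We may thus use
$\hat x_i$ in place of $x_i$. Applying \eqref{eq:laplace} conditionally on the
other columns, and summing over $i$, gives
\[
 \bigl|\E e^{-aZ(X)-bZ^+(X)}-\E e^{-aZ(G_s)-bZ^+(G_s)}\bigr|
 \le Cs\delta(a+b)\qquad(a,b\ge0).
\]
Any sequence of instances has a subsequence along which $(Z(G_s),Z^+(G_s))$
converges in law on $(0,\infty)^2$. By the continuity theorem for Laplace
transforms, $(Z(X),Z^+(X))$ has the same limit. Now use \eqref{eq:ZZ}.
\end{proof}

\subsection{Nearby ratios determine the Gaussian law}\label{sec:local}

Lemma~\ref{lem:ratio} does not determine the spectrum of $K_{\ell-s}$. It only
determines the ratios $r_d$ for $d$ near $s$. The next lemma shows that this is
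enough.

\begin{lemma}\label{lem:local}
Consider a sequence of pairs $B,B'$ of positive definite $N\times N$ matrices,
with $s\to\infty$ and $N-s\to\infty$. If $r_{s+i}(B)/r_{s+i}(B')\to1$ for each
fixed $i\in\mathbb Z$, then
$\dBL(\log\tr(B/G_s),\log\tr(B'/G_s))\to0$.
\end{lemma}

\begin{proof}
We may pass to subsequences. We may also take both matrices diagonal, with
decreasing entries, and scale them so that $r_s(B)=r_s(B')=1$. Write
$\cE_t=\tr(B/G_t)$ and $\cE_t'=\tr(B'/G_t)$, where $G_t$ consists of the first
$t$ columns of $G\coloneqq G_s$. By \eqref{eq:tight}, $\log(\cE_s/s)$ and
$\log(\cE_s'/s)$ are tight. It suffices to prove that $(\cE_s-\cE_s')/s\to0$ in
probability.

\medskip\noindent\textbf{Case 1: $r_{s+i}(B)\to1$ for every $i$.}
We show that $\cE_s/s\to1$. The same argument applies to $B'$. Fix $d$ and
$\varepsilon>0$. By \eqref{eq:tight}, there is $u$ such that, for every fixed
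$R$, eventually $\Pr\{\cE_{s-d-R}\le us\}\ge1-\varepsilon$.

Suppose a residual $\tilde B$ has trace at most $us$ and norm at least
$\varepsilon s$. The next sample reduces its trace by
$\|\tilde Bg\|^2/g^T\tilde Bg$. By Cauchy--Schwarz, the mean reduction is at
least $(\E\|\tilde Bg\|)^2/\tr\tilde B\ge c\varepsilon^2s/u$. The residuals
decrease, and their total loss of trace is at most $us$. Therefore
\[
 \Pr\{\cE_{s-d-R}\le us,\ \|B/G_{s-d}\|\ge\varepsilon s\}
 \le Cu^2/(R\varepsilon^2).
\]
Since $R$ and $\varepsilon$ are arbitrary, $\|B/G_{s-d}\|/s\to0$ in probability.
Both $\cE_s$ and $\cE_d^*(B/G_{s-d})$ are within $d\|B/G_{s-d}\|$ of $\cE_{s-d}$.
Apply Lemma~\ref{lem:ratio}(b) and let $d\to\infty$.

\medskip\noindent\textbf{Case 2: some $r_{s+i}(B)$ stays away from $1$.}

\smallskip\emph{Step 1: the two spectra have the same limit.}
Let $\lambda_i$ be the eigenvalues of $B$, and let $\cI\subset[N]$ contain each
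$i$ independently with probability $\pi_i=\lambda_i/(1+\lambda_i)$. Then
$\Pr\{|\cI|=d\}=e_d(B)/\det(I+B)$. Consecutive probabilities have ratios $r_d$,
so $s$ is a mode. Lemma~\ref{lem:step}(a) gives $s\le\E|\cI|\le s+1$. By (T5),
the variance $v$ of $|\cI|$ is bounded.

Put $a_i=1-\pi_{s+1-i}$ and $b_i=\pi_{s+i}$ for $i\ge1$, padded with zeros. Both
sequences decrease, and $0\le\sum b_i-\sum a_i\le1$. Since $a_1+b_1\le1$, one of
the two sums is at most $2v$. Hence
\begin{equation}\label{eq:bounded}
 \sum a_i+\sum b_i\le C,\qquad \Pr\{|\cI|=s\}\ge c ,
\end{equation}
with constants that may depend on the sequence. The same holds for $B'$. Pass to
a subsequence on which $a_i\to\bar a_i$, $b_i\to\bar b_i$,
$\sum a_i\to\sum\bar a_i+\gamma_-$, and $\sum b_i\to\sum\bar b_i+\gamma_+$, and
likewise for $B'$. Locally uniformly on $\mathbb C\setminus\{0\}$,
\[
 \E z^{|\cI|-s}\longrightarrow
 e^{\gamma_-(1/z-1)+\gamma_+(z-1)}
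 \prod_i\bigl(1+\bar a_i(1/z-1)\bigr)\prod_i\bigl(1+\bar b_i(z-1)\bigr).
\]
The laws of $|\cI|-s$ and $|\cI'|-s$ are tight and have the same limiting
consecutive ratios. The two limit functions are therefore equal.

Consider the monotone sequence
$(\dots,1-\bar a_2,1-\bar a_1,\bar b_1,\bar b_2,\dots)$, whose limits are $1$ and
$0$. Each term $\pi\in(0,1)$ contributes a zero at $-(1-\pi)/\pi$, and there are
no other zeros. The function thus determines the sequence up to a shift. A shift
multiplies the product by a power of $z$. No nonzero power of $z$ has the form
$e^{c_1(1/z-1)+c_2(z-1)}$, so the shift is zero and the parameters $\gamma_\pm$
agree. Since $a_i,b_i\le C/i$, we obtain
\begin{equation}\label{eq:close}
 \|a-a'\|_2+\|b-b'\|_2+\Bigl|\sum(a_i-a_i')\Bigr|+\Bigl|\sum(b_i-b_i')\Bigr|
 \longrightarrow0 .
\end{equation}

\emph{Step 2: the determinants agree.}
Let $G[S]$ be the submatrix with rows in $S$, and let $S_0=[s]$. By Cauchy--Binet,
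\begin{equation}\label{eq:Psi}
 \Psi(B)\coloneqq\frac{\det(G^TBG)}{\det(I+B)\det G[S_0]^2}
 =\E_\cI\Bigl[\one_{\{|\cI|=s\}}\frac{\det G[\cI]^2}{\det G[S_0]^2}\Bigr].
\end{equation}
We claim that \eqref{eq:bounded} and \eqref{eq:close} imply
$\Psi(B')/\Psi(B)\to1$ in probability.

First, $1/\Psi(B)$ is tight. Indeed, for a fixed large $R$, the event
$\{|\cI|=s,\ |\cI\setminus S_0|\le R\}$ has probability at least $c/2$. On this
event, $\det G[\cI]/\det G[S_0]$ is, up to sign, a product of at most $R$ ratios
of Gaussian determinants that differ in one row. Each ratio is standard Cauchy,
so the logarithm of the absolute value of the product is bounded in $L^1$.
Jensen's inequality, conditionally on the event, proves tightness.

It remains to show that $\Psi(B)-\Psi(B')\to0$. By \eqref{eq:bounded}, we have
$a_i,b_i,a_i',b_i'\le1/2$ beyond a fixed index $R'$. By \eqref{eq:Psi}, $\Psi$ is
affine in each $\pi_i$. It is therefore a linear combination of its values when
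$\pi_{s-R'+1},\dots,\pi_{s+R'}$ are each set to $1/3$ or $2/3$. The coefficients
are bounded, and those for $B$ and $B'$ differ by $o(1)$. So it suffices to show,
for each such setting, that $\Psi(B)$ is tight and
$\log\Psi(B)-\log\Psi(B')\to0$.

In such a setting, let $\alpha_i=1/\lambda_{s+1-i}$ and $\beta_i=\lambda_{s+i}$.
These sequences have bounded sums, and they satisfy \eqref{eq:close} in place of
$a$ and $b$. View them as diagonal matrices, and let
$\Gamma=G[S_0^c]\,G[S_0]^{-1}$, with its columns ordered accordingly. Then
\[
 \Psi(B)=\frac{\det(I+M)}{\prod(1+\alpha_i)\prod(1+\beta_i)},\qquad
 M=\alpha^{1/2}\Gamma^T\beta\,\Gamma\alpha^{1/2}=\sum_i\beta_iy_iy_i^T .
\]
The denominators for $B$ and $B'$ have ratio tending to one. Given $G[S_0]$, the
vectors $y_i$ are independent and $N(0,\Theta)$ for some $\Theta$. A row of
$\Gamma$ has the law of $g/|g_0|$, where $g_0$ is an independent standard normal
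variable. Thus $\|y_1\|^2$ is tight. By the Paley--Zygmund inequality,
$\Pr\{\|y_1\|^2\ge\frac12\tr\Theta\mid\Theta\}\ge1/12$, so $\tr\Theta$ is tight
as well. Hence $\tr M$ and $\Psi(B)\le e^{\tr M}$ are tight.

Let $M'=\sum\beta_i'y_iy_i^T$. Then
\[
 \E\bigl[\|M-M'\|_F^2+|\tr(M-M')|^2\mid\Theta\bigr]
 \le C(\tr\Theta)^2\Bigl(\|\beta-\beta'\|_2^2
   +\Bigl|\sum(\beta_i-\beta_i')\Bigr|^2\Bigr).
\]
Differentiating along the segment from $M$ to $M'$ gives
\[
 \Bigl|\log\frac{\det(I+M)}{\det(I+M')}\Bigr|
 \le|\tr(M-M')|+(\tr M+\tr M')\|M-M'\|_F ,
\]
which tends to zero in probability. We may therefore replace $\beta$ by $\beta'$.
The graph of $\Gamma$ is a uniform subspace, and its orthogonal complement is the
graph of $-\Gamma^T$. So $\Gamma^T$ has a law of the same form as $\Gamma$. Since
$\det(I+XX^T)=\det(I+X^TX)$, the same argument replaces $\alpha$ by $\alpha'$.
This proves the claim.

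\smallskip\emph{Step 3: from determinants to errors.}
Fix $\vartheta>0$, and let $z=\vartheta/s$ and $B_z=B(I+zB)^{-1}$. Passing from $B$
to $B_z$ replaces $\pi_i$ by $\pi_i/(1+z\pi_i)$. Thus $a_i$ becomes
$a_i+z+O(z^2+za_i)$ for $i\le s$, and $b_i$ becomes $b_i(1+O(z))$. The new random
set arises from $\cI$ by keeping each element with probability at least
$1/(1+z)$. Hence $B_z$ and $B_z'$ also satisfy \eqref{eq:bounded} and
\eqref{eq:close}. By \eqref{eq:det},
\[
 \det\bigl(I+z(B/G)\bigr)=\frac{\Psi(B_z)}{\Psi(B)}\prod_i(1+z\pi_i),
\]
and the product tends to $e^\vartheta$. By Step 2, the logarithms of this
determinant for $B$ and $B'$ differ by $o(1)$ in probability. Since
$|\log\det(I+z(B/G))-z\cE_s|\le(z\cE_s)^2$, we obtain
\[
 |\cE_s-\cE_s'|/s\le\vartheta\bigl[(\cE_s/s)^2+(\cE_s'/s)^2\bigr]+o(1)
\]
in probability. The bracket is tight and $\vartheta$ is arbitrary.
\end{proof}

\subsection{Agreement in law}

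We now prove parts (i) and (ii). We first compare two regular bases $V,V'$ that
carry the same spectrum. Take any sequence of such pairs with $n\to\infty$. We
claim that the distance $\dBL$ between their log errors under $\cS_0$ tends to
zero. By Lemma~\ref{lem:flat}, we may use the flattened matrices, which we call
$K$ and $K'$. They again have the same spectrum.

If $\ell$ is constant along a subsequence, apply Lemma~\ref{lem:last} with
$s=\ell$. If $\ell\to\infty$, choose $s\le\ell$ tending to infinity so slowly that
the conclusion of Lemma~\ref{lem:last} still holds. Lemma~\ref{lem:ratio}(a)
gives
\[
 r_{s+i}(K_{\ell-s})/r_{s+i}(K'_{\ell-s})\longrightarrow1
 \qquad\text{in probability, for each }i .
\]
Along a further subsequence, these limits hold almost surely for all $i$.
Lemma~\ref{lem:local} and bounded convergence prove the claim.

Now let $V'$ be Haar distributed. It is $(\ell,\delta)$-regular with high
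probability. To see this, apply the first assertion of Theorem~\ref{thm:two} with
the DCT and note that $OV'$ is again Haar. That assertion is proved in
Section~\ref{sec:applications} without using the present section. Moreover,
$V'^T\cS_0$ has the law of $\cS_G$. Averaging the claim over $V'$ proves (i). Part
(ii) follows from (i) and \eqref{eq:tight}.

\subsection{Agreement in mean}

Part (iii) requires uniform integrability. We obtain it by setting aside a fixed
number $q$ of samples, which allows us to ignore a few poor ones. Choose an
integer $q\ge\max\{1120,\,72(\kappa+1)/\eta\}$ and let $p_0=2q$. Constants may now
depend on $q$. For the flattened matrix $K$, we prove that
\begin{equation}\label{eq:tail}
 \Pr\{\tr K_\ell>u\,\cE^*_{\ell-q}(K)\}\le Cu^{-2}+Cn^{-\kappa-1}\qquad(u\ge1).
\end{equation}

Fix $8\le h\le\delta^{-1/9}$. We follow $\cE_d^*(K_t)$, starting from $d=\ell-q$.
While $t\le\ell-s_*$, lower $d$ by one at each step. With high probability all
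these steps are typical, by Lemma~\ref{lem:flow}. At a later step, lower $d$ if
$\zeta\le h$. Otherwise \emph{skip} the step and keep $d$ unchanged. By
Lemma~\ref{lem:step}(c), a skipped step does not increase $\cE_d^*(K_t)$. Stop
when $d=0$ or at the $q$th skip. If there are fewer than $q$ skips, we reach $d=0$
by time $\ell$, and the final value is at least $\tr K_\ell$. Each level is
visited at most $q$ times.

By \eqref{eq:typical} and Lemma~\ref{lem:forms}(d) with $r=1$, the conditional
probability of a skip at level $d$ is at most
\[
 C\min\{\delta+d^{-4},\,h^{-1/4}\}\le Ch^{-1/8}\sqrt{\delta+d^{-4}} .
\]
Skips occur only at levels $d\le s_*$, and
$\sum_{d\le s_*}\sqrt{\delta+d^{-4}}\le C$. Given any history, the probability of
a further skip is therefore at most $Ch^{-1/8}$. So $q$ skips occur with
probability at most $Ch^{-q/8}$.

At a later step with $d\ge36$, Lemma~\ref{lem:forms}(d) with $r=36$ gives
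\[
 \E\zeta^8\one_{\{\zeta\le h\}}\le1+C\int_1^hy^7(\delta\sqrt y+y^{-9})\,dy\le C .
\]
Let $\Lambda'$ be the factor in \eqref{eq:step}, or $1$ if the step is skipped. It
equals $\Lambda$ on $\cT$. By \eqref{eq:factor} and Cauchy--Schwarz on $\cT^c$,
\[
 \E\Lambda'^4\le1+C\varepsilon_d+C\sqrt{\delta+d^{-4}} .
\]
Multiply the factors $\Lambda$ from the early steps and the factors $\Lambda'$ from
the later steps with $d\ge36$. The error terms have a bounded sum along every
path, so this product has a bounded fourth moment. The remaining $35$ levels
contribute a factor of at most $(2h)^{35}$. The left side of \eqref{eq:tail} is
thus at most
\[
 Ch^{-q/8}+Ch^{140}u^{-4}+n^{-\kappa-1}.
\]
For $u\ge8^{70}$, take $h=\min\{u^{1/70},\delta^{-1/9}\}$. Our choice of $q$ and the
bound $\delta\le n^{-\eta}$ give \eqref{eq:tail}. Smaller $u$ are covered by
increasing $C$.

Since $p\ge2q$, Lemmas~\ref{lem:step}(c) and~\ref{lem:flat} give
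$\cE^*_{\ell-q}(K)\le4(1+k/p)\tau_k^2$. For the original input, the variable
$X=\cR_k(A,\cS_0)/(1+k/p)$ therefore satisfies
$\Pr\{X>u\}\le Cu^{-2}+Cn^{-\kappa-1}$. Also $X\le\|A\|_F^2/\tau_k^2\le n^\kappa$.
Hence $\E(X-u)_+\le C/u+C/n$. Averaging over a Haar basis gives the same bound for
$\cS_G$. The function $y\mapsto\min\{e^y,u\}$ is bounded by $u$ and is
$u$-Lipschitz, so
\[
 \frac{|\E\cR_k(A,\cS_0)-g_\Sigma|}{1+k/p}\le u\,\cD(A,\cS_0)+\frac Cu+\frac Cn .
\]
Let $n\to\infty$ and then $u\to\infty$. This completes the proof of
Theorem~\ref{thm:criterion}.\qed

\section{Consequences for two-pass sketches}\label{sec:applications}

We verify \eqref{eq:R1} and \eqref{eq:R2} for $OV$, where $O=FD_1FD_2$ and $V$ is
fixed. We then deduce the error estimates.

\subsection{Entries of the leading projectors}

\begin{lemma}\label{lem:R1}
With high probability, $OV$ satisfies \eqref{eq:R1}.
\end{lemma}

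\begin{proof}
Let $P=V_jV_j^T$ and $X=FD_1F$. Each entry of $X$ is a sum of independent signs
with variance at most $\gamma^2/n$. Thus $\|X\|_{\max}\le C\sqrt{L/n}$ with high
probability. The entry $(OPO^T)_{ab}$ is a quadratic form in the signs of $D_2$,
with matrix $(X_{ai}P_{ii'}X_{bi'})_{i,i'}$ of Frobenius norm at most
$CL\sqrt j/n$. By (T1), with high probability,
\[
 (OPO^T)_{ab}=(FD_1P'D_1F^T)_{ab}+O(L^2\sqrt j/n),\qquad
 P'\coloneqq F\diag(P_{ii})F^T .
\]
Since $\|P'\|_F\le\sqrt j$, a second application of (T1) gives
\[
 (FD_1P'D_1F^T)_{ab}=\sum_iP'_{ii}F_{ai}F_{bi}+O(L\sqrt j/n).
\]
The diagonal of $P'$ is $F\circ F$ applied to the diagonal of $P$. By
\eqref{eq:admissible}, it lies within Euclidean distance $\gamma\sqrt{j/n}$ of
$(j/n)\one$. Also $\sum_iF_{ai}^2F_{bi}^2\le\gamma^2/n$. The last sum is therefore
$(j/n)\one_{\{a=b\}}+O(\sqrt j/n)$. Take a union bound over $a,b,j$.
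\end{proof}

\subsection{All vectors of a subspace have Gaussian histograms}

The first pass need not flatten every vector of a subspace. We therefore split
each vector according to the size of its entries. Large entries give weak
concentration, but there are few ways to choose them.

\begin{lemma}\label{lem:R2}
With high probability, $OV$ satisfies \eqref{eq:R2} with $\delta=\delta_*$.
\end{lemma}

\begin{proof}
Let $W=FD_2V_m$. The norm of a row of $W$ is a convex $\gamma n^{-1/2}$-Lipschitz
function of the signs, with mean square at most $\gamma^2m/n$. By (T2), with high
probability all row norms are at most $\mu\coloneqq2\gamma\sqrt{m/n}$. Fix such a
$D_2$, and set
\[
 \varphi(y)\coloneqq\frac1n\sum_a\cos\bigl(\sqrt n\,(FD_1y)_a\bigr),\qquad
 R\coloneqq(\mu L^{3/2})^{-1/11},\qquad \alpha\coloneqq R^{-5}.
\]
The function $\varphi$ is $1$-Lipschitz, and $R\to\infty$. We first prove that, with
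high probability,
\begin{equation}\label{eq:additive}
 |\varphi(y)-e^{-\|y\|^2/2}|\le CR^{-4}
 \qquad\text{for all }y\in\range W\text{ with }\|y\|\le R .
\end{equation}

\emph{Rounding.}
Let $t_q=2^{-q}R\mu$ for $1\le q\le\bar q$, where $\bar q\le CL$ is chosen so that
$t_{\bar q}\le\alpha/\sqrt n$. By (T3), the vectors in \eqref{eq:additive} have an
$\alpha t_q$-net in the maximum norm with at most $\exp(C4^qL/\alpha^2)$ points.
Given $y$, choose an approximation $z^q$ from each net. Let $I_q$ be the set of
indices outside $I_1\cup\dots\cup I_{q-1}$ at which $|z^q_i|\ge t_q$. Let $y^q$
equal $z^q$ on $I_q$ and zero elsewhere.

We have $\|y\|_\infty\le R\mu=2t_1$, and an index not selected by level $q-1\ge1$
has $|y_i|\le(1+\alpha)t_{q-1}$. Hence $\|y^q\|_\infty\le4t_q$. On $I_q$ we have
$|y_i-y^q_i|\le2\alpha|y_i|$, and indices never selected have
$|y_i|\le2t_{\bar q}$. Writing $y^{\le q}=y^1+\dots+y^q$, we get
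\[
 \|y-y^{\le\bar q}\|\le4\alpha R,\qquad \|y^q\|\le2R .
\]
The number of tuples $(y^1,\dots,y^q)$ that occur is at most
$\exp(C4^qL/\alpha^2)$.

\emph{One level.}
Fix such a tuple, condition on the signs $\epsilon_i$ of $D_1$ outside $I_q$, and
consider
\[
 \Xi_q\coloneqq\varphi(y^{\le q})-e^{-\|y^q\|^2/2}\varphi(y^{\le q-1}).
\]
Averaging over the signs in $I_q$ multiplies the $a$th term of
$\varphi(y^{\le q-1})$ by $\prod_i\cos(\sqrt nF_{ai}y^q_i)$. Using
$|\cos t-e^{-t^2/2}|\le Ct^4$ and both parts of \eqref{eq:admissible}, we find
\[
 |\E\Xi_q|\le C\|y^q\|_4^4
 +\frac12\sum_a\Bigl|\sum_i\Bigl(F_{ai}^2-\frac1n\Bigr)(y_i^q)^2\Bigr|
 \le C\bigl(\|y^q\|_4^4+\|y^q\|_4^2\bigr)\le CR^2\mu .
\]
Now regard $(\epsilon_i)_{i\in I_q}$ as a point of the cube. Since $F$ is
orthogonal, the gradient of $\Xi_q$ has norm at most $\|y^q\|_\infty$, and its
Hessian is at least $-\diag((y_i^q)^2)$. Hence
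$\Xi_q+\frac12\sum_i\epsilon_i^2(y_i^q)^2$ is convex and $CRt_q$-Lipschitz on the
cube. The added term is constant on sign vectors. By (T2) and a union bound over
tuples and levels, with high probability,
\[
 |\Xi_q|\le CR^2\mu+CRt_q2^q\sqrt L/\alpha\le CR^2\mu\sqrt L/\alpha
\]
for all of them. The vectors $y^q$ have disjoint supports, so telescoping gives
\[
 |\varphi(y)-e^{-\|y\|^2/2}|\le8\alpha R+\sum_q|\Xi_q|
 \le C\bigl(R^{-4}+R^7\mu L^{3/2}\bigr)\le CR^{-4}.
\]
This is \eqref{eq:additive}.

\emph{All lengths.}
We claim that the difference in \eqref{eq:additive} is at most $CR^{-2}\|y\|^2$ for
every $y\in\range W$. This is immediate if $\|y\|\ge1/R$. Otherwise write $y=rv$
with $\|v\|=1$ and $r<1/R$, and let $\xi$ be a uniformly chosen entry of
$\sqrt nFD_1v$. With $\psi(t)=\cos t-1+t^2/2$ and a standard normal $g_0$, the
difference is $|\E\psi(r\xi)-\E\psi(rg_0)|$. Since $\psi(t)/t^2$ is comparable to
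the increasing function $\min\{t^2,1\}$ of $|t|$,
\[
 r^{-2}\E\psi(r\xi)\le CR^2\,\E\psi(\xi/R)\le CR^{-2},
\]
where the last step uses \eqref{eq:additive} at $v/R$. The same bound holds for
$g_0$, which proves the claim. Finally,
$CR^{-2}\le C(\ell L^{13}/n)^{1/11}\le\delta_*$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Lemmas~\ref{lem:R1} and~\ref{lem:R2} give the first assertion. For the others, use
$\cE(\Sigma V^T,\cS_2)=\cE(\Sigma(OV)^T,\cS_0)$ and apply
Theorem~\ref{thm:criterion} conditionally on $O$. In part (iii), the condition
$\ell\le n^{1-\eta}$ gives $\delta_*\le n^{-\eta/12}$ for large $n$. The event that
$OV$ is not regular has probability at most $n^{-\kappa-1}$, so it contributes at
most $1/n$ to the mean.
\end{proof}

\subsection{Examples and small oversampling}\label{sec:examples}

For a normalized Hadamard matrix, $F\circ F=n^{-1}\one\one^T$. For the DCT-II,
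indexed from zero, $F_{0i}^2=1/n$ and
\[
 F_{ai}^2-\frac1n=\frac1n\operatorname{Re}
 \bigl(e^{\pi\mathrm ia/n}e^{2\pi\mathrm iai/n}\bigr)\qquad(1\le a<n).
\]
The complex matrix on the right has orthogonal rows of norm $\sqrt n$. Hence
\eqref{eq:admissible} holds with $\gamma=\sqrt2$, in every dimension.

When the oversampling is small or the spectrum is unrestricted, the Gaussian mean
is still recovered after truncation.

\begin{corollary}\label{cor:trim}
Let $F$ be admissible, $k\ge1$, $p\ge2$, $\ell=k+p\le n/\log^{300}n$, and
$\rank A>\ell$. Then \eqref{eq:markov} holds. Moreover, there is a sequence
$u_n\to\infty$, depending only on $\gamma$, such that uniformly in $k,p,A$,
\[
 \E\min\{\cR_k(A,\cS_2),\,u_n(1+k/p)\}=g_\Sigma+o(1+k/p).
\]
\end{corollary}

\begin{proof}
Let $\varepsilon_n\downarrow0$ bound the supremum in \eqref{eq:main} for all
admissible $F$. Testing \eqref{eq:D} with a piecewise linear function gives
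\[
 \Pr\{\cR_k(A,\cS_2)>y\}\le
 \Pr\{\cR_k(A,\cS_G)>ye^{-\sqrt{\varepsilon_n}}\}+\sqrt{\varepsilon_n}.
\]
Markov's inequality now gives \eqref{eq:markov}. By \cite[Lemma~3.2]{yang}, for
$r=5/4$ the $L^r$ norm of $\cR_k(A,\cS_G)$ is at most
$1+k(\E|g_0|^{2r}\,\E(\chi^2_{p+1})^{-r})^{1/r}\le C(1+k/p)$. After division by
$1+k/p$, the difference in the second claim is therefore at most
$u_n\varepsilon_n+Cu_n^{-1/4}$. Take $u_n=\varepsilon_n^{-1/2}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Is one pass enough?}

Let $\cS_1=(FD_1)^T\cS_0$, with $F$ admissible, and fix $\ell$. For the spiked input
$A=\diag(\sqrt{n+1},1,\dots,1)$, the calculation in \cite[Section~3.4]{yang} gives
\[
 \cE(A,\cS)=n-\ell-1+\frac{n+1}{1+X},\qquad X=n\|P_\cS\mathbf e_1\|^2 .
\]
For $\cS_G$, the variable $X$ converges in law to $\chi_\ell^2$. For $\cS_1$, it never
exceeds $\gamma^2\ell$. Thus $\cD(A,\cS_1)$ stays away from zero.

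For the Walsh--Hadamard matrix, the failure persists as the width grows, by the
coupon collector example of \cite{hmt,tropp11}. Let $\ell=k\to\infty$ be a power of
two with $k=o(n)$. The first $k$ columns of $F$ contain only $k$ distinct rows, each
repeated $n/k$ times. With probability tending to one, the sample misses one of
them. If $A$ is diagonal with $k$ leading squared singular values equal to $\Gamma$
and the others equal to one, the error is then at least $\Gamma$. By
\eqref{eq:tight} and Lemma~\ref{lem:step}(c), the Gaussian error is $O(kn)$ in
probability, whatever the value of $\Gamma$.

\subsection{How much oversampling does the mean require?}

Let $F$ be the Walsh--Hadamard matrix, with indices in $\mathbb F_2^{\log_2n}$. Fix
$\ell$, and take $k=1$ and $A=\diag(\sqrt\Gamma,1,\dots,1)$. Up to a common factor,
the sampled entries of $O\mathbf e_1$ are
$\sum_i\epsilon_i(-1)^{\langle a,i\rangle}$ for $a\in J$. For large $n$, there is a
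nonzero index $h$ orthogonal to every $a\in J$. Pairing $i$ with $i+h$ writes this
vector as $X-X'$, where $X$ and $X'$ are independent and identically distributed in
$\mathbb Z^\ell$, with $\E\|X\|^2=\ell n/2$.

At least half the mass of $X$ lies on $C_\ell n^{\ell/2}$ points. By Cauchy--Schwarz,
$\Pr\{X=X'\}\ge c_\ell n^{-\ell/2}$. On this event the sketch is orthogonal to
$\mathbf e_1$, and the error is at least $\Gamma$. With $\Gamma=n^{\kappa+1}/2$, we have
$\|A\|_F^2\le n^\kappa\tau_1^2$ for large $n$, while
\[
 \E\cR_1(A,\cS_2)\ge c_\ell\,n^{\kappa-(p+1)/2}.
\]
For $p\ge2$ the Gaussian mean is bounded. Agreement in mean therefore fails when
$2\le p<2\kappa-1$. At fixed $\eta$, our proof gives $p_0=O(1+\kappa)$, so the
dependence on $\kappa$ has the right order.

\subsection{What remains open}

The compactness arguments in Lemmas~\ref{lem:last} and~\ref{lem:local} give no rate
in \eqref{eq:main}. Our proof does not reach widths proportional to $n$, and it does
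not treat the spectral norm. Finally, regularity is only a sufficient condition. We
do not characterize all bases on which coordinate sampling has the Gaussian error
law.

\section*{Use of AI}
An AI model developed the arguments and wrote this paper. The proofs have not been
formally verified, and no numerical experiments were run.

\end{document}
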